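\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\F}{\mathcal{F}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{Lm}{Lemma}
\newtheorem{Th}{Theorem}
\newtheorem{Cor}{Corollary}
\theoremstyle{remark}
\newtheorem{Rem}{Remark}
\newcommand{\algbox}[2]{\begin{center}\fbox{\begin{minipage}{0.92\textwidth}
\begin{center}\textbf{#1}\end{center}#2\end{minipage}}\end{center}}

\begin{document}

\title{Price adjustment from observed shortages:\\ quasi-polynomial complexity for costs\\ with stable curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study price adjustment in an economy with $m$ products where the Center learns how much of its order is unfilled but never learns the size of a surplus. In dual terms, a convex function has to be minimized over $\R^m$ from the negative entries of its gradient. We assume that the function has condition number at most $\kappa$ and that its Hessian stays within a fixed factor $\rho>1$ of an unknown matrix. For every fixed $m$, we prove that the optimal number of rounds for relative accuracy $1/\kappa$ is
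$$\Theta\big((\log\kappa)^{\lfloor\log_2m\rfloor+1}\big).$$
The upper bound is attained by a deterministic method that repeatedly clears half of the remaining markets. The lower bound holds for all randomized methods, even when shortages are observed exactly. The hidden factors are $m^{O(\log m)}$. Hence the problem can be solved in quasi-polynomially many rounds in $m$ and $\log\kappa$, and cannot be solved in polynomially many.
\end{abstract}

\section{Introduction}

This paper is about a resource allocation problem in which a Center buys several products from independent producers and controls their output through prices. We ask how many rounds of price adjustment are needed when the Center observes only what it actually buys.

The view of price adjustment as an optimization method goes back to \cite{Arrow}. Equilibrium prices minimize a convex dual function, whose gradient is the difference between supply and demand. So every first-order method for the dual problem is a price mechanism. Nesterov and Shikhman \cite{NS} obtained such a mechanism from a subgradient method. Ivanova, Dvurechensky, Gasnikov and Kamzolov \cite{IDGK}, whose model is our starting point, showed that strongly convex costs allow the rate $O(1/t^2)$. For high accuracy one uses dichotomy if there is one product and a cutting-plane method if there are many \cite{FO,NY,PLW}. The number of rounds is then polynomial in the number $m$ of products and in the number of required digits.

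The guarantees for many products require the imbalance to be measured on both sides. However, trade takes place on the short side of a market \cite{Benassy}. If the Center needs $c_j$ units of product $j$ and the producers are willing to make $x_j$ units, then $\min\{x_j,c_j\}$ units change hands. A shortage is recorded as an unfilled order, while the goods that could have been made in addition leave no record. For one product this does not matter, since dichotomy uses only the sign of the imbalance. For many products, the Center sees only the negative entries of the dual gradient, and these do not define a cutting plane.

The closest methods that we know of are based on signs of partial derivatives. Multidimensional dichotomy \cite{Gladin} nests one search inside another and pays a logarithmic factor for each variable. For the special classes of functions identified in \cite{Anikin}, all coordinates can be halved at once. Under monotonicity conditions of the gross substitutes type, a root of a map in fixed dimension $m$ can be found with about $m/2$ logarithmic factors \cite{HLS}. Other restrictions on the oracle, such as binary questions about the gradient \cite{BKM} or access to function values only \cite{Kerger}, increase the complexity of convex minimization only polynomially. We are not aware of earlier complexity bounds for the oracle that reports shortages.

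We determine this complexity for costs with \emph{stable curvature}. This means that the Hessian of each cost function stays within a factor $\rho$ of some matrix. These matrices are unknown and may be very ill-conditioned. We impose no sign constraints on prices or net outputs. Let $\kappa$ bound the condition number of the dual function, and put
$$J=\lfloor\log_2m\rfloor+1 .$$
We give a deterministic method that reaches relative accuracy $\e$ in $\big((2m\rho)^{O(1)}\log(2\kappa/\e)\big)^J$ rounds. We also prove that, for every fixed $\rho>1$ and for $\log\kappa$ exceeding a polynomial in $m$, every randomized method needs $\big(\log\kappa/(2m)^{O(1)}\big)^J$ rounds to reach accuracy $1/\kappa$. Thus one logarithmic factor is added exactly when the number of products reaches the next power of two. The lower bound applies a fortiori to general strongly convex costs. It shows that cutting-plane methods have no polynomial counterpart that works from purchases alone.

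Section~\ref{s:problem} describes the model. Section~\ref{s:dich} recalls nested dichotomy. Section~\ref{s:upper} presents the new method and its economic meaning, and Section~\ref{s:lower} presents the lower bound. All proofs are in the Appendix.

\section{Problem statement}\label{s:problem}

There are $n$ producers and $m$ products. Producer $k$ has a private cost $f_k(x_k)$ of making the net output $x_k\in\R^m$. The Center has a fixed demand $c\in\R^m$, and the problem is
$$(P)\qquad \min\Big\{\sum_{k=1}^nf_k(x_k)\ :\ \sum_{k=1}^nx_k=c\Big\}.$$
We assume that $f_k\in C^2(\R^m)$ and that $G_k/\rho\preceq\nabla^2f_k\preceq G_k$ for some positive definite matrices $G_k$. At prices $p\in\R^m$, producer $k$ offers
$$x_k(p)=\argmax_x\{\langle p,x\rangle-f_k(x)\}.$$
With $f_k^*$ denoting the convex conjugate, the dual problem is
$$(D)\qquad \min_{p\in\R^m}\ \varphi(p)=\sum_{k=1}^nf_k^*(p)-\langle c,p\rangle .$$
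We have $\nabla\varphi(p)=\sum_kx_k(p)-c$ and $H\preceq\nabla^2\varphi\preceq\rho H$ with $H=\sum_kG_k^{-1}$. Accordingly, we let $\F_m(\kappa,\rho)$ be the class of functions $\varphi\in C^2(\R^m)$ for which some symmetric matrix $H$ satisfies
\begin{equation}\label{class}
I\preceq H\preceq\nabla^2\varphi(p)\preceq\rho H\preceq\kappa I\qquad\text{for all }p .
\end{equation}
The bound $I\preceq H$ is a choice of units. Every function in this class is the dual function of an economy as above: take one producer whose cost is the conjugate of $\varphi+\langle c,\cdot\rangle$.

In one \emph{round} the Center posts a price vector $p$ and observes the \emph{shortage}
$$s(p)=\Big[c-\sum_{k=1}^nx_k(p)\Big]_+=[-\nabla\varphi(p)]_+ ,$$
where the positive part is taken in each coordinate. We measure prices from their initial values. The Center knows $\kappa$, $\rho$ and a bound $\norm{p^*}\leqslant R$ on the solution of $(D)$. It does not know $H$. A method has \emph{accuracy} $\e$ if its output $\hat p$ satisfies $\norm{\hat p-p^*}\leqslant\e R$. We count rounds and not arithmetic operations. Throughout, $\norm{\cdot}$ is the Euclidean norm, $\norm{h}_M^2=h^\top Mh$, and logarithms have base two.

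\begin{Rem}
The outputs $x_k(\hat p)$ are the cheapest way to produce their total, and
$$\norm{\hat p-p^*}\leqslant\Big\|\sum_kx_k(\hat p)-c\Big\|\leqslant\kappa\norm{\hat p-p^*}.$$
So accuracy in prices and accuracy in quantities differ by at most a factor $\kappa$.
\end{Rem}

\begin{Rem}
The parameter $\rho$ limits how much the response of a producer to prices varies with the level of output. The parameter $\kappa$ can be large for a different reason, for example because two products are nearly perfect substitutes in production. If $\rho=1$, the costs are quadratic and $m(m+1)$ rounds suffice. Indeed, for large $T$ the function $s_j$ is affine near $-Te_j$, and $m+1$ observations there determine $\partial_j\varphi$.
\end{Rem}

\section{Dichotomy}\label{s:dich}

This section recalls the standard scheme behind multidimensional dichotomy, cf.\ \cite{Gladin}. Split the prices as $p=(q,y)$, where $q$ contains the prices of a set $S$ of products. To \emph{clear the markets in $S$} means to compute
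$$q^*(y)=\argmin_q\varphi(q,y).$$
What remains is an economy of the same kind with fewer products.

\begin{Lm}\label{l:reduce}
Let $\varphi\in\F_d(\kappa,\rho)$ and $\Phi(y)=\varphi(q^*(y),y)$. Then $\Phi\in\F_{d-|S|}(\kappa,\rho)$, the map $q^*$ is $\kappa$-Lipschitz, and $\nabla\Phi(y)=\nabla_y\varphi(q^*(y),y)$.
\end{Lm}

A single market can be cleared by bisection, raising its price after a shortage and lowering it otherwise. By Lemma~\ref{l:reduce}, this simulates one round in an economy with $m-1$ products. Repeating the reduction gives a method with $m$ nested loops and $m$ logarithmic factors. To improve on it, we need to clear many markets in one loop.

\section{Halving method for the resource allocation problem}\label{s:upper}

Suppose that all products in $S$ are in shortage. Then the Center sees the whole gradient with respect to their prices. It can try to shrink these shortages proportionally, so that none of them disappears before the others.

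This does not work for every $S$. If two products are close substitutes, a small error in their price difference turns one of the two shortages into a surplus. We show that it always works for some set containing at least half of the products, and that the Center can find such a set. Below, $d$ is the number of products in the current economy.

\subsection{Clearing half of the markets}

The Center first chooses units. For a large $T$, specified in the Appendix, it posts $-Te_i$ and sets $D_i=2s_i(-Te_i)/T$ for $i=1,\dots,d$. It then passes to the variables $\sqrt{D_i}\,p_i/T$ and divides $\varphi$ by $T^2$. The three procedures below use these units and the constants
$$\Lambda=144\rho d^3,\qquad \Gamma=32\rho^2d^2,\qquad G=3\rho\sqrt\Lambda,\qquad \theta=\frac1{4\sqrt\rho\,\Gamma^{3/2}G}.$$

\algbox{Procedure A. Choice of products}{
\textbf{Start} with $E=I/d$.
\begin{enumerate}
\item Put $B=E^{-1}$. Among the vectors with entries $v_i=\pm B_{ii}^{-1/2}$, take one that maximizes $v^\top Bv$. Replacing $v$ by $-v$ if necessary, assume that $S=\{i:v_i>0\}$ has at least $d/2$ elements. Set $\lambda=0$.
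\item While $\norm{\lambda}_1<\Lambda$, post $-\lambda$. If every product in $S$ has shortage at least $2$, return $S$, the prices $q^0=-\lambda_S$ and the vector $g\in\R^S$ of these shortages. Otherwise add $1/\rho$ to $\lambda_i$ for one $i\in S$ whose shortage is less than $2$.
\item Put $u=\lambda/\sqrt{6\norm\lambda_1}$, replace $E$ by $(1-\frac1{2d})E+\frac1{2d}uu^\top$, and go to step~1.
\end{enumerate}}

In step~2 the Center cuts prices in order to create a joint shortage. If it fails, it has found a combination of price cuts to which supply hardly reacts. Step~3 records this combination, and the next choice of $S$ takes it into account. The signs in step~1 are chosen as in Bang's lemma \cite{Bang}. Alternating a simple iteration with a change of metric is the idea of rescaled perceptron methods \cite{DV}.

Next the Center estimates how the selected markets react to their own prices. It uses the usual rank-one scheme for ellipsoidal rounding, cf.\ \cite{NesRound}.

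\algbox{Procedure B. Estimation of the supply response}{
\textbf{Start} with the matrix $B=I/(3\kappa)$ on $\R^S$.
\begin{enumerate}
\item For each vector $h$ of a $B$-orthonormal basis, put $\gamma=1/(\rho d\norm h)$, post $(q^0+\gamma h,0)$, and compute $z=\big(g-s_S(q^0+\gamma h,0)\big)/\gamma$.
\item If $z^\top h\leqslant16\rho d$ for all basis vectors, return $M=\Gamma B$. Otherwise take a pair with $z^\top h>16\rho d$, put $u=z/\sqrt{2\rho z^\top h}$, replace $B$ by $(1-\frac1{2d})B+\frac1{2d}uu^\top$, and go to step~1.
\end{enumerate}}

Procedures A and B are run once. The next procedure is run whenever the markets in $S$ have to be cleared at new prices $y$ of the other products.

\algbox{Procedure C. Clearing the selected markets}{
\textbf{Input:} the prices $y$. Start from $q^0$ and $t_0=1$. For $j=0,1,\dots$ post $(q^j,y)$ and set
$$q^{j+1}=q^j+M^{-1}\big(s_S(q^j,y)-t_jg\big),\qquad t_{j+1}=(1-\theta)t_j .$$}

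Thus the Center plans a shortage $t_jg$ and adjusts prices according to the difference between the actual and the planned shortage. The planned shortage decreases geometrically, and its purpose is to keep the markets observable.

In the recursion, shortages are known only approximately. A \emph{report with error $\omega$} is a vector within $\omega$ of $s(p)$ in each coordinate. The procedures use such reports in place of $s$.

\begin{Lm}\label{l:half}
There is an absolute constant $C$ with the following property. Let $\varphi\in\F_d(\kappa,\rho)$ have a minimizer of norm at most $P$, and let $0<\Delta\leqslant P$. Put
$$Y=(2d\kappa)^C,\qquad Z=(2d\rho)^C\log(2\kappa P/\Delta),$$
and let the reports have error at most $\Delta/Y$. Then the choice of units and Procedures A and B take at most $Z$ rounds in total. After that, for every $y$ with $\norm y\leqslant P$, Procedure C finds $q^*(y)$ within distance $\Delta$ in at most $Z$ rounds. All posted and returned prices have norm at most $YP$.
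\end{Lm}

All distances in this lemma are in the original units.

\subsection{The complete method}

The \emph{halving method} applies Lemma~\ref{l:half} to $\varphi$ and then calls itself on the reduced function $\Phi$ of Lemma~\ref{l:reduce}, which has at most $\lfloor m/2\rfloor$ variables. A round for $\Phi$ at $y$ is simulated by running Procedure C and observing the shortages outside $S$ at the resulting prices. Once the reduced problem is solved, a last run of Procedure C gives the prices in $S$. After at most $J$ reductions no products remain.

\begin{Th}\label{t:upper}
There is an absolute constant $C$ such that, for every $\varphi\in\F_m(\kappa,\rho)$ with $\norm{p^*}\leqslant R$ and every $\e\in(0,1]$, the halving method reaches accuracy $\e$ in at most
$$\Big((2m\rho)^C\log\frac{2\kappa}{\e}\Big)^{\lfloor\log_2m\rfloor+1}$$
rounds.
\end{Th}

\section{Lower bound for the resource allocation problem}\label{s:lower}

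We now show that every loop of the halving method is needed. The idea can be seen with two products. Let their prices be $p^+$ and $p^-$, and consider
$$A\,|p^+-p^--w|+u\big(\max\{p^+,p^-+w\}\big),$$
where $A$ is large. The first term describes close substitutes: production moves to the better paid product, and the other product is in shortage. The second term depends only on the price of the product in surplus. So the Center learns nothing about $u$ until it finds the price difference $w$ that balances the two markets. If $w$ varies unpredictably with the general price level, each new piece of information about $u$ requires a new one-dimensional search.

Replacing every product by such a pair doubles the number of products and adds one nested search. Two difficulties arise when this is repeated. First, once a pair is balanced, a surplus of the product that it replaces must remain hidden. We arrange this by smoothing the maximum at a different scale for each earlier term. Second, the dependence of $w$ on the other prices would reveal $u$ through the other markets. We therefore use, inside the maximum, a randomly rounded copy of $w$, which with high probability is locally constant at the relevant queries.

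The one-dimensional search is a smooth version of the classical nested interval construction \cite{NY}. Nested searches were used in \cite{EPRY} to prove a lower bound for monotone fixed points in the plane. The random rounding is dithering \cite{Schuchman}.

\begin{Th}\label{t:lower}
For every $\rho>1$ there is a constant $C_\rho$ with the following property. Let $m\geqslant1$, $R>0$ and $\log\kappa\geqslant(2m)^{C_\rho}$. Suppose that a randomized method observes exact shortages for at most $N_0$ rounds and, for every $\varphi\in\F_m(\kappa,\rho)$ with $\norm{p^*}\leqslant R$, reaches accuracy $1/\kappa$ with probability at least $1/2$. Then
$$N_0\geqslant\Big(\frac{\log\kappa}{(2m)^{C_\rho}}\Big)^{\lfloor\log_2m\rfloor+1}.$$
\end{Th}

The method may post arbitrary prices and use unlimited memory and computation. The hard functions are infinitely differentiable. Theorems~\ref{t:upper} and~\ref{t:lower} immediately give the following.

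\begin{Cor}
Fix $\rho>1$. Let $N^*(m,\kappa)$ be the least number of rounds that suffices for accuracy $1/\kappa$ on $\F_m(\kappa,\rho)$, either deterministically or with probability $1/2$.
\begin{enumerate}
\item For every fixed $m$, $N^*(m,\kappa)=\Theta\big((\log\kappa)^{\lfloor\log_2m\rfloor+1}\big)$ as $\kappa\to\infty$.
\item If $\log\kappa=(2m)^{C}$ for a fixed $C>C_\rho$, then $N^*(m,\kappa)=m^{\Theta(\log m)}$ as $m\to\infty$.
\end{enumerate}
In particular, $N^*$ is not bounded by any polynomial in $m$ and $\log\kappa$.
\end{Cor}

\section*{Conclusion}

For costs with stable curvature, we found how many rounds of price adjustment are needed when only shortages are observed. With full information the complexity contains one logarithmic factor, and nested dichotomy pays $m$ of them. With shortages the exact number is $\lfloor\log_2m\rfloor+1$.

The upper bound needs stable curvature and may post prices far from the equilibrium. For arbitrary dual functions with condition number $\kappa$, the lower bound still holds, but Theorem~\ref{t:upper} gives no polylogarithmic bound. The optimal exponent for that class lies between $\lfloor\log_2m\rfloor+1$ and $m$, and we leave it open.

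\section{Appendix}

\subsection{Proofs for the halving method}

\noindent\textbf{Proof of Lemma~\ref{l:reduce}.}
Apply the implicit function theorem to $\nabla_q\varphi(q^*(y),y)=0$. The Jacobian of $q^*$ is $-(\nabla^2_{qq}\varphi)^{-1}\nabla^2_{qy}\varphi$, whose norm is at most $\kappa$. The formula for $\nabla\Phi$ follows from the chain rule, and $\nabla^2\Phi$ is the Schur complement of the block $\nabla^2_{qq}\varphi$. The Schur complement is monotone and positively homogeneous on positive definite matrices, and it maps $I$ to $I$. Hence it preserves \eqref{class}. \qed

\medskip
\noindent\textbf{Proof of Lemma~\ref{l:half}.}
We use one fact twice. If $X\succ0$ has size at most $d$ and $u^\top X^{-1}u\geqslant8d$, then
\begin{equation}\label{det}
\det\Big(\big(1-\tfrac1{2d}\big)X+\tfrac1{2d}uu^\top\Big)\geqslant\big(1-\tfrac1{2d}\big)^d\Big(1+\frac{u^\top X^{-1}u}{2d}\Big)\det X\geqslant2\det X .
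\end{equation}

\emph{Units.} Take $T=P(2d\kappa)^{C'}$ with a large absolute constant $C'$. The constant $C$ is chosen after $C'$. Note that $\rho\leqslant\kappa$ and $\norm{\nabla\varphi(0)}\leqslant\kappa P$. So the reported value of $s_i(-Te_i)/T$ is within $1/2$ of a number in $[H_{ii},\rho H_{ii}]$. Since $H_{ii}\geqslant1$, we get $H_{ii}\leqslant D_i\leqslant3\rho H_{ii}\leqslant3\kappa$.

A positive diagonal change of variables commutes with taking the positive part of the gradient. From now on $\varphi$ and $H$ refer to the new units. They satisfy
$$H\preceq\nabla^2\varphi\preceq\rho H,\qquad \frac1{3\rho}\leqslant H_{ii}\leqslant1,\qquad \frac{I}{3\kappa}\preceq H\preceq dI .$$
The minimizer and every admissible $y$ now have norm at most $\sqrt{3\kappa}P/T$. Let $\omega$ be a common bound on the error of the reports, on $\norm{\nabla\varphi(0)}$, and on $\norm{\nabla\varphi(q,y)-\nabla\varphi(q,0)}$. By the choice of $C'$, we may assume that $\omega$ is smaller than any prescribed power of $1/(2d\kappa)$.

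\emph{Procedure A.} We show by induction that $E\preceq H^{-1}$ and $E\preceq\Lambda I$. Both hold at the start. In step~1 we then have $B\succeq H$. Changing the sign of $v_i$ changes $v^\top Bv$ by $4-4v_i(Bv)_i$, which cannot be positive. Hence $(Bv)_i\geqslant\sqrt{B_{ii}}\geqslant(3\rho)^{-1/2}$ for $i\in S$. Also $\norm v_B\leqslant d$ by the triangle inequality. Thus, for every $\lambda\geqslant0$ supported on $S$,
\begin{equation}\label{bang}
\norm\lambda_B\geqslant\frac{\lambda^\top Bv}{\norm v_B}\geqslant\frac{\norm\lambda_1}{d\sqrt{3\rho}} .
\end{equation}

Put $\psi(p)=\varphi(p)-\varphi(0)-\langle\nabla\varphi(0),p\rangle$. When $\lambda_i$ is increased, we have $-\partial_i\psi(-\lambda)\leqslant2+2\omega\leqslant5/2$. Since $\partial_i^2\psi\leqslant\rho$, this step increases $\psi(-\lambda)$ by at most $3/\rho$. Therefore, throughout step~2,
\begin{equation}\label{energy}
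\norm\lambda_H^2\leqslant2\psi(-\lambda)\leqslant6\norm\lambda_1 .
\end{equation}

In step~3 we have $\Lambda\leqslant\norm\lambda_1\leqslant2\Lambda$. By \eqref{energy}, $u^\top Hu\leqslant1$, that is, $uu^\top\preceq H^{-1}$. Also $\norm u^2\leqslant\Lambda$. So the update preserves both bounds on $E$. By \eqref{bang}, $u^\top E^{-1}u\geqslant\Lambda/(18\rho d^2)=8d$. By \eqref{det}, there are at most $d\log(d\Lambda)$ updates, and each run of step~2 takes at most $\rho\Lambda+1$ rounds.

Let $H_S$ be the principal submatrix of $H$ on $S$. At termination $\norm\lambda_1<\Lambda$, and \eqref{energy} gives $\norm{\nabla_S\psi(-\lambda)}_{H_S^{-1}}\leqslant\rho\norm\lambda_H\leqslant\rho\sqrt{6\Lambda}$. Since $\omega$ is small,
\begin{equation}\label{gbound}
g_i\geqslant2\quad(i\in S),\qquad\norm g_{H_S^{-1}}\leqslant G .
\end{equation}

\emph{Procedure B.} A displacement of length $1/(\rho d)$ changes the gradient by at most $1$. So all products in $S$ remain in shortage. Hence $z=\bar Hh+\xi$, where $H_S\preceq\bar H\preceq\rho H_S$ and the error satisfies $\norm\xi\leqslant\norm h/(6\kappa)$. A scaled reflection gives a symmetric matrix of norm at most $1/(6\kappa)$ that maps $h$ to $\xi$. Therefore $z=\tilde Hh$ for a matrix with $H_S/2\preceq\tilde H\preceq2\rho H_S$.

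It follows that $uu^\top\preceq\tilde H/(2\rho)\preceq H_S$, so $B\preceq H_S$ at all times. At an update, $u^\top B^{-1}u\geqslant(u^\top h)^2=z^\top h/(2\rho)>8d$. Since $\det H_S\leqslant1$, there are at most $d\log(3\kappa)$ updates, and each pass takes at most $d$ rounds. At termination $h^\top H_Sh\leqslant32\rho d$ for every basis vector. So $\operatorname{tr}(B^{-1}H_S)\leqslant32\rho d^2$, and
\begin{equation}\label{precond}
\rho H_S\preceq M\preceq\Gamma H_S .
\end{equation}

\emph{Procedure C.} Put $F(q)=\varphi(q,y)$ and define $q(t)$ by $\nabla F(q(t))=-tg$. Then $q(0)=q^*(y)$. By \eqref{gbound} and \eqref{precond},
\begin{equation}\label{drift}
\norm{q(t)-q(t')}_M\leqslant\sqrt\Gamma\,G\,|t-t'| .
\end{equation}
Stop as soon as $t_j\leqslant t_{\rm end}:=\Delta/\big(T(2d\kappa)^{C'}\big)$. We claim that up to that time
\begin{equation}\label{tube}
\norm{q^j-q(t_j)}_M\leqslant t_j/\sqrt\rho .
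\end{equation}
For $j=0$ this follows from $\norm{\nabla F(q^0)+g}_\infty\leqslant2\omega$.

Assume \eqref{tube} for some $j$ with $t_j>t_{\rm end}$. Write $\nabla F(q^j)+t_jg=\bar H(q^j-q(t_j))$ with $H_S\preceq\bar H\preceq\rho H_S$. The $i$-th entry of this vector has absolute value at most $\bar H_{ii}^{1/2}\norm{q^j-q(t_j)}_M\leqslant t_j$. Since $g_i\geqslant2$, all products in $S$ are in shortage. Hence
$$q^{j+1}-q(t_j)=(I-M^{-1}\bar H)\big(q^j-q(t_j)\big)+M^{-1}\xi ,$$
where $\norm\xi_\infty\leqslant\Delta/(YT)$. For large $C$, the last term has $M$-norm at most $t_j/(4\Gamma\sqrt\rho)$. By \eqref{precond} and \eqref{drift},
$$\norm{q^{j+1}-q(t_{j+1})}_M\leqslant\Big(1-\frac1\Gamma+\frac1{4\Gamma}+\frac1{4\Gamma}\Big)\frac{t_j}{\sqrt\rho}\leqslant\frac{t_{j+1}}{\sqrt\rho}.$$
This proves \eqref{tube}.

At the end, the distance to $q^*(y)$ in the original units is at most $T\sqrt{3\kappa}\,(1+\sqrt\Gamma G)\,t_{\rm end}\leqslant\Delta$. The number of rounds is $O(\theta^{-1}\log(1/t_{\rm end}))\leqslant Z$. In the new units, all prices used by the three procedures are bounded by a fixed power of $2d\kappa$. So in the original units they are bounded by $YP$. \qed

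\medskip
\noindent\textbf{Proof of Theorem~\ref{t:upper}.}
Let $\varphi_0=\varphi,\varphi_1,\dots$ be the successive reduced functions. The function $\varphi_l$ has at most $m/2^l$ variables, so only $l\leqslant J-1$ occurs. Its minimizer is a subvector of $p^*$. Let $Y\geqslant4\kappa$ be as in Lemma~\ref{l:half} with $d=m$. Apply that lemma to $\varphi_l$ with
$$P_l=2RY^{J-1-l},\qquad\Delta_l=\e R\,(4\kappa)^{-J}\,Y^{-2(J-1-l)} .$$
The queries to $\varphi_{l+1}$ have norm at most $YP_{l+1}=P_l$. By Lemma~\ref{l:reduce}, their simulated reports have error at most $\kappa\Delta_l+\Delta_l/Y\leqslant\Delta_{l+1}/Y$. So the hypotheses of Lemma~\ref{l:half} hold at every level.

Let $\epsilon_l$ be the error in the computed minimizer of $\varphi_l$. By Lemma~\ref{l:reduce}, $\epsilon_l\leqslant(1+\kappa)\epsilon_{l+1}+\Delta_l$. Thus all these errors are at most $\e R$. In particular, the inputs of the last runs of Procedure C have norm at most $2R$, as required.

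At each level the number $Z$ is at most $\bar Z=(2m\rho)^{O(1)}\log(2\kappa/\e)$. The number $N_l$ of rounds for $\varphi_l$ satisfies $N_l\leqslant(\bar Z+1)N_{l+1}+2\bar Z$, and it is zero when no variables remain. Hence $N_0\leqslant(4\bar Z)^J$. \qed

\subsection{Construction of the hard functions}

To prove Theorem~\ref{t:lower}, we may assume that $m=2^{J-1}$, since extra products can be given known separable quadratic terms. By rescaling prices and function values, we may take $R=\sqrt m$. Fix an integer $K\geqslant20m^2$ and put
$$N=\Big\lfloor\frac{K^J}{10\,m^{2(J-1)}}\Big\rfloor,\qquad\eta=\frac{\min\{1,\rho-1\}}{10},\qquad\beta=\frac1{10NJ^2}.$$
We construct a random function on which every deterministic method with $N$ rounds succeeds with probability less than $1/2$. Averaging then gives the same conclusion for randomized methods.

\medskip
\noindent\textbf{A one-dimensional search.}
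Fix a smooth function $b$ supported in $[-1,1]$, with $b(t)=t$ on $[-1/2,1/2]$. Fix $q\in(0,1/10]$ with $4q\norm{b''}_\infty\leqslant\eta/2$, and put $\lambda_i=q^{i-1}$. For \emph{digits} $e\in[-1,1]^K$, define $w_0=0$, $w_i=w_{i-1}+4e_i\lambda_{i+1}$, $w=w_K$, and
$$B(t;e)=-\sum_{i=1}^K4e_i\lambda_i\lambda_{i+1}\,b\Big(\frac{t-w_{i-1}}{\lambda_i}\Big).$$
Term $i$ depends only on $e_1,\dots,e_i$. It is supported in the interval $|t-w_{i-1}|\leqslant\lambda_i$ and is affine on the middle half of this interval. That middle half contains the intervals of all later terms, and
\begin{equation}\label{tail}
|w-w_{i-1}|\leqslant\lambda_i/2 .
\end{equation}
So at each point at most one term has a nonzero second derivative, and $B_t(w;e)=-w$. Consequently,
\begin{equation}\label{oned}
|B_{tt}|\leqslant\eta/2,\qquad\big|t+B_t(t;e)-(t-w)\big|\leqslant|t-w|/10 .
\end{equation}

\medskip
\noindent\textbf{Scales.}
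Let $d_l=2^{l-1}$. For $l=1,\dots,J$ we build a function on $\R^{d_l}$ of the form
$$U_l=Q_l+\sum_{k=1}^lu_{k,l},\qquad Q_l(y)=\tfrac12y^\top H_ly ,$$
where $H_l$ is deterministic. We start with $H_1=1$ and $u_{1,1}=B(\cdot\,;e)$. Here the digits are independent uniform signs, called the \emph{signs of level $1$}. Let $w^*$ be the corresponding value of $w$. Put
$$W_1=C_0\,mNq^{-K},\qquad W_{l+1}=W_l^{C_2},\qquad\delta_l=W_l^{-3},$$
where $C_0$ is large and depends only on $\rho$. In the step from $l$ to $l+1$ we use
$$d=d_l,\qquad A=W_l^5,\qquad a=W_l^{-C_1},\qquad\nu_k=W_k^2/A\quad(k\leqslant l).$$
In this step, $O^*(x)$ denotes a quantity of absolute value at most $W_l^Cx$, where $C$ is an absolute constant that does not depend on $C_1$ or $C_2$. We first choose the absolute constant $C_1$ so that all errors $O^*(\sqrt a)$ below are small enough. Then we choose the absolute constant $C_2$ large in terms of $C_1$.

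\medskip
\noindent\textbf{Random fields.}
Consider $d+1$ grids of cubes of side $\delta_l$ in $\R^d$. Grid $g\in\{0,\dots,d\}$ is shifted by $g\delta_l/(d+1)$ in every coordinate. Let $\theta_g:\R^d\to[0,1]$ be a product of smooth one-dimensional cutoffs. It vanishes within distance $\delta_l/(4d+4)$ of the walls of grid $g$, and equals $1$ at distance at least $\delta_l/(2d+2)$ from them. Each coordinate of a point can violate the latter condition for at most one grid. Hence
\begin{equation}\label{full}
\text{for every }v\in\R^d\text{ there is a grid }g\text{ with }\theta_g(v)=1 .
\end{equation}
All the following random variables are independent.
\begin{itemize}
\item For each $i\leqslant K$, attach a uniform sign to every cube of the grid $g=i\bmod(d+1)$. These are the \emph{signs of level $l+1$} with index $i$. Let $e_i(v)$ be $\theta_g(v)$ times the sign of the cube containing $v$. The digits $e(v)$ define functions $w_i(v)$ and $w(v)$.
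\item For each $k\leqslant l$, attach a uniform number in $[0,1]$ to every cube of every grid. These are the \emph{seeds of type $(k,l)$}. Let $\xi_k(v)$ be the sum over $g$ of $\theta_g(v)$ times the seed of the cube of grid $g$ containing $v$.
\end{itemize}
Let $\Sigma$ be a smooth nondecreasing function with $\Sigma=0$ on $[0,1-\beta]$ and $\Sigma(x+1)=\Sigma(x)+1$, obtained by rescaling a fixed transition. The rounded copies of $w$ are
\begin{equation}\label{dither}
\hat w_k(v)=\vartheta_k\,\Sigma\Big(\frac{w(v)}{\vartheta_k}+\xi_k(v)\Big),\qquad\vartheta_k=\frac{\nu_k}{2d+4}.
\end{equation}
They satisfy $|\hat w_k-w|\leqslant\nu_k/2$. The derivatives of orders at most three of $\hat w_k(v)$ and of $B(t;e(v))$ are $O^*(1)$.

\medskip
\noindent\textbf{Doubling the products.}
Fix a smooth even convex function $\alpha$ that equals $2$ on $[-1,1]$ and equals $|t|$ for $|t|\geqslant3$. Then $|\alpha'|\leqslant1$ and $0\leqslant\alpha(t)-|t|\leqslant2$. We also use two smooth functions that are translates of fixed ones. The function $\ell$ is nondecreasing, is constant on $(-\infty,-4l-3]$, and is the identity on $[-4l-2,\infty)$. The function $\chi$ takes values in $[0,1]$, equals $1$ on $(-\infty,4l+1]$, and vanishes on $[4l+2,\infty)$.

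For $p=(p^+,p^-)\in\R^d\times\R^d$, put
$$\bar p=\frac{p^++p^-}2,\qquad r=\frac{p^+-p^-}2,\qquad t=\frac ra,$$
$$v_j=\ell\big(\bar p_j+a\alpha(t_j)\big),\qquad\zeta_j(v)=\chi(-v_j)\prod_{i=1}^d\chi(v_i),$$
$$\pi_{k,l}(p)_j=\bar p_j+a\nu_k\,\alpha\Big(\frac{t_j-\hat w_k(v)}{\nu_k}\Big)\qquad(k\leqslant l).$$
The function $U_{l+1}$ is defined by
\begin{align*}
Q_{l+1}(p)&=Q_l(\bar p)+\frac A{2a}\norm r^2,\\
u_{k,l+1}&=u_{k,l}\circ\pi_{k,l}\qquad(k\leqslant l),\\
u_{l+1,l+1}(p)&=Aa\sum_{j=1}^d\zeta_j(v)\,B(t_j;e(v)).
\end{align*}
Since $|w|\leqslant1/2$, we have
\begin{equation}\label{nearmax}
\big|\pi_{k,l}(p)_j-\max\{p_j^+,p_j^-\}\big|\leqslant a,\qquad 0\leqslant\bar p_j+a\alpha(t_j)-\max\{p_j^+,p_j^-\}\leqslant2a .
\end{equation}
Write $\partial_j^\pm=\partial/\partial p_j^\pm$ and $\alpha'_{k,j}=\alpha'\big((t_j-\hat w_k(v))/\nu_k\big)$. Then
\begin{equation}\label{jac}
\partial_j^\pm\pi_{k,l}(p)_i=\tfrac12(1\pm\alpha'_{k,j})\,\mathbf 1_{i=j}-a\,\alpha'_{k,i}\,\partial_j^\pm[\hat w_k(v)],
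\end{equation}
and the last term is $O^*(a)$.

\begin{Lm}\label{l:props}
For every outcome of the random variables and all $k\leqslant l\leqslant J$, the following hold.
\begin{enumerate}
\item[(i)] The eigenvalues of $H_l$ lie in $[1/W_l,W_l]$, and its off-diagonal entries are nonpositive. The partial derivatives of $u_{k,l}$ of orders one to three are bounded by $W_l$. Those of order one are also bounded by $2W_k$.
\item[(ii)] $(1-2\eta)H_l\preceq\nabla^2U_l\preceq(1+2\eta)H_l$.
\item[(iii)] $\partial_ju_{k,l}=0$ outside $D_j^l=\{y:y_j\geqslant-4l,\ \max_iy_i\leqslant4l\}$, and $\partial_jU_l\geqslant-W_l$ on $D_j^l$.
\item[(iv)] Every coordinate of the minimizer of $U_l$ is within $\lambda_K/2$ of $w^*$.
\end{enumerate}
\end{Lm}

\begin{proof}
For $l=1$ the claims follow from the properties of $B$. We pass from $l$ to $l+1$.

(i) The off-diagonal entries of $H_{l+1}$ are $(H_l)_{ij}/4$ with $i\ne j$, and $((H_l)_{jj}-A/a)/4$. They are nonpositive. The eigenvalues, their inverses and the derivatives of orders one to three are bounded by a fixed power of $W_l/a$, hence by $W_{l+1}$. By \eqref{jac}, each doubling increases the bound on the first derivatives of an old term by $O^*(a)\leqslant1$. So this bound never exceeds $W_k+J\leqslant2W_k$.

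(ii) We prove by induction that $\pm\nabla^2(U_l-Q_l)\preceq\eta(1+l/J)H_l$. Let dots denote derivatives along a line in the space of $p$, with direction normalized by
\begin{equation}\label{unit}
\norm{\dot{\bar p}}_{H_l}^2+\frac Aa\norm{\dot r}^2=1 .
\end{equation}
Then $\dot{\bar p}=O^*(1)$ and $\dot t=O^*(a^{-1/2})$. It follows that $\dot v$ and $\ddot v$ are $O^*(1)$. With $y^k=\pi_{k,l}(p)$, we obtain
\begin{align*}
\dot y^k&=\dot{\bar p}+O^*(\sqrt a),\\
|\ddot y_j^k|&\leqslant\frac{\norm{\alpha''}_\infty}{W_k^2}\,\frac Aa\,\dot r_j^2+O^*(\sqrt a),\\
|\ddot u_{l+1,l+1}|&\leqslant\frac\eta2\,\frac Aa\norm{\dot r}^2+O^*(\sqrt a),
\end{align*}
where the last line uses \eqref{oned}. Moreover,
$$\ddot u_{k,l+1}=(\dot y^k)^\top\nabla^2u_{k,l}(y^k)\,\dot y^k+\langle\nabla u_{k,l}(y^k),\ddot y^k\rangle .$$
By \eqref{nearmax}, the points $y^k$ differ by at most $2a$ in each coordinate. The bound on third derivatives lets us evaluate all these Hessians at $y^1$, with error $O^*(a)$. So the second derivative of $U_{l+1}-Q_{l+1}$ has absolute value at most
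$$\eta\Big(1+\frac lJ\Big)\norm{\dot{\bar p}}^2_{H_l}+\Big(\frac\eta2+\sum_{k\leqslant l}\frac{2\norm{\alpha''}_\infty}{W_k}\Big)\frac Aa\norm{\dot r}^2+O^*(\sqrt a).$$
The sum over $k$ is at most $\eta/2$ by the choice of $C_0$, and the last term is at most $\eta/J$. By \eqref{unit}, this completes the induction.

(iii) Suppose that $\partial_j^\pm u_{k,l+1}(p)\ne0$. Then either $\nabla u_{k,l}(y^k)\ne0$, or $k=l+1$ and $v$ lies in the support of some $\zeta_i$. In both cases all coordinates of $p$ are at most $4l+2$. Furthermore, one of the following holds.
\begin{itemize}
\item $\partial_j^\pm v_j\ne0$. Then $\pm t_j>-3$ and $\bar p_j+a\alpha(t_j)>-4l-3$.
\item $k\leqslant l$, $1\pm\alpha'_{k,j}\ne0$ and $\partial_ju_{k,l}(y^k)\ne0$. Then $\pm t_j>-1$ and $y^k_j\geqslant-4l$.
\item $k=l+1$ and $\zeta_j(v)B_t(t_j;e(v))\ne0$. Then $|t_j|\leqslant1$ and $v_j>-4l-2$.
\end{itemize}
In each case, \eqref{nearmax} gives $p_j^\pm\geqslant-4l-4$. This proves the first claim. Since the off-diagonal entries of $H_{l+1}$ are nonpositive, on $D_i^{l+1}$ we have $\partial_iQ_{l+1}\geqslant-4(l+1)\sum_{i'}|(H_{l+1})_{ii'}|$. So $\partial_iU_{l+1}$ is at least minus a fixed power of $W_l/a$ there. This proves the second claim.

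(iv) By (i) and \eqref{nearmax},
$$U_{l+1}(p)=U_l(\bar p)+\frac A{2a}\norm r^2+O^*(\norm r+a).$$
Let $y^*$ minimize $U_l$ and let $p$ minimize $U_{l+1}$. Comparing $p$ with $(y^*,y^*)$ gives
$$U_l(\bar p)-U_l(y^*)+\frac A{4a}\norm r^2\leqslant O^*(a).$$
By (i) and (ii), $p=(y^*,y^*)+O^*(\sqrt a)$. So each doubling moves the coordinates of the minimizer by at most $\lambda_K/(2J)$.
\end{proof}

By the \emph{floor} of a vector at $x$ we mean its coordinatewise maximum with $x$. By (iii), $u_{k,l}$ does not change when its argument is floored at $-4l$. By the first case in the proof of (iii), $v$ does not change when $p$ is floored at $-4(l+1)$.

The next lemma says that a product whose price affects an old term is in surplus, up to a small error, whenever the product that it replaces is in surplus. The surplus grows with the imbalance of the pair.

\begin{Lm}\label{l:surplus}
Let $k\leqslant l$, and suppose that $\hat w_k$ is constant in a neighborhood of $v=v(p)$. If $\partial_j^\pm u_{k,l+1}(p)\ne0$, then $y^k=\pi_{k,l}(p)$ satisfies $\partial_ju_{k,l}(y^k)\ne0$ and
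$$2\,\partial_j^\pm U_{l+1}(p)\geqslant\partial_jU_l(y^k)+\frac A2\,|t_j-w(v)|-8W_k^2 .$$
\end{Lm}

\begin{proof}
We treat the sign $+$; the other sign is symmetric. Put $\sigma=A(t_j-w(v))$. The last term of \eqref{jac} vanishes for this $k$. Hence $\partial_ju_{k,l}(y^k)\ne0$ and $\alpha'_{k,j}\ne-1$. The latter gives $\sigma\geqslant-3.5W_k^2$. The former gives $y^k\in D_j^l$, and so $\zeta_j(v)=1$.

Since $2\partial_j^+=\partial/\partial\bar p_j+\partial/\partial r_j$, we have
$$2\,\partial_j^+U_{l+1}(p)=\partial_jQ_l(\bar p)+A\big(t_j+B_t(t_j;e(v))\big)+\sum_{i\leqslant l}(1+\alpha'_{i,j})\,\partial_ju_{i,l}(y^i)+O^*(a).$$
We estimate the three terms. First, $y^k\geqslant\bar p$ in each coordinate and the off-diagonal entries of $H_l$ are nonpositive. Hence
$$\partial_jQ_l(\bar p)\geqslant\partial_jQ_l(y^k)-(H_l)_{jj}(y^k_j-\bar p_j)\geqslant\partial_jQ_l(y^k)-|\sigma|/10-O^*(a).$$
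The second term is at least $\sigma-|\sigma|/10$ by \eqref{oned}. In the third term, $\partial_ju_{i,l}(y^i)=\partial_ju_{i,l}(y^k)+O^*(a)$. If $\alpha'_{i,j}\ne0$, then $|\sigma|\geqslant W_i^2/2$. Therefore
$$\sum_i\big|\alpha'_{i,j}\,\partial_ju_{i,l}(y^i)\big|\leqslant\sum_i\frac{4|\sigma|}{W_i}\leqslant\frac{|\sigma|}{10}.$$
Altogether, $2\partial_j^+U_{l+1}(p)\geqslant\partial_jU_l(y^k)+\sigma-0.3|\sigma|-1$. Since $\sigma\geqslant-3.5W_k^2$, we have $\sigma-0.3|\sigma|-1\geqslant|\sigma|/2-8W_k^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:lower}}

Fix a deterministic method that makes $N$ queries to $[-\nabla U_J]_+$. We define an ideal process that answers the queries and reveals some of the random variables. We show that its answers are correct with high probability. Then we show that it rarely reveals all signs of level $1$.

\medskip
\noindent\textbf{Probes.}
A \emph{probe of level $l+1$} at $y\in\R^{d_{l+1}}$ computes $t=t(y)$ and $v=v(y)$. For each pair $j$, it goes through $i=1,\dots,K$. If $|t_j-w_{i-1}(v)|>2\lambda_i$, it stops for this pair. Otherwise it reveals the sign with index $i$ of the cube containing $v$; on walls we break ties by a fixed rule. Each test uses only signs that the probe has already revealed.

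The \emph{depth} of the probe is the largest index that it reads. The probe is \emph{successful} if its depth is $K$. A probe of level $1$ at $y\in\R$ is defined in the same way with $t=y$.

Suppose that a probe of level $l+1$ at $y$ is unsuccessful, and let $\norm{y'-y}_\infty\leqslant2/W_{l+1}$. For large $C_2$, passing from $y$ to $y'$ changes each $t_j-w_{i-1}(v)$ by at most $\lambda_K/2$. It can change the cube of grid $g$ containing $v$ only if $\theta_g$ vanishes at both points. If pair $j$ stopped at index $i$, then the terms $i,\dots,K$ of $B(t_j;e(v))$ vanish at $y'$. Together with \eqref{tail}, this gives:
\begin{equation}\label{robust}
\begin{gathered}
u_{l+1,l+1}(y')\text{ is determined by the revealed signs, and}\\
|t_j(y')-w(v(y'))|\geqslant\lambda_K\text{ for all }j .
\end{gathered}
\end{equation}
Similarly, any probe of level $1$ at $y$ determines $u_{1,1}$ within distance $2/W_1$ of $y$.

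\medskip
\noindent\textbf{Locations.}
For a query $p\in\R^m$, take maxima in pairs $J-l$ times and floor the result at $-4l$. Call this vector $M_l(p)\in\R^{d_l}$. For $l'\leqslant l$, the vector $M_{l'}(p)$ is a $1$-Lipschitz function of $M_l(p)$. In the rest of the proof, distances are in the maximum norm. Put
$$Y_{k,l}(p)=\pi_{k,l}\circ\dots\circ\pi_{k,J-1}(p),\qquad Y_{k,J}(p)=p .$$
Then $u_{k,J}=u_{k,l}\circ Y_{k,l}$. By \eqref{nearmax}, the floor of $Y_{k,l}(p)$ at $-4l$ is within $\delta_l$ of $M_l(p)$.

A grid cube in $\R^{d_l}$ is \emph{near $p$} if it contains a point whose floor at $-4l$ is within $\delta_l$ of $M_l(p)$. We use two consequences of this definition.
\begin{itemize}
\item[(N1)] If the floor of $y\in\R^{d_{l+1}}$ at $-4(l+1)$ is within $2/W_{l+1}$ of $M_{l+1}(p)$, then all cubes containing $v(y)$ are near $p$. This follows from \eqref{nearmax} and $2a+2/W_{l+1}\leqslant\delta_l$.
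\item[(N2)] If a cube in $\R^{d_l}$ is near both $p$ and $p'$, then $M_{l'}(p)$ and $M_{l'}(p')$ are within $3\delta_{l'}$ of each other for all $l'\leqslant l$.
\end{itemize}

\medskip
\noindent\textbf{The ideal process.}
The process keeps a list of points in $\R^{d_l}$, called \emph{roots of level $l$}, for each $l$. Let $p$ be the query in round $\tau\leqslant N$. Level $J$ is declared \emph{open}, with the new root $M_J(p)$. If level $l+1\geqslant2$ is open with root $y$, we proceed as follows.
\begin{itemize}
\item[(a)] If an earlier root of level $l$ is within $3\delta_l(2N+\tau)$ of $M_l(p)$, then level $l$ is open with that root.
\item[(b)] Otherwise we run the probe of level $l+1$ at the root $y$, unless it has already been run. If it is successful, then level $l$ is open with the new root $M_l(p)$. If it is not, then levels $1,\dots,l$ are \emph{closed} in this round.
\end{itemize}
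Each new root of level $1$ is probed at once. At the end of the round, for every open level $l<J$, we reveal all signs of level $l+1$ in the cubes near $p$. We also reveal the seeds of type $(k,l)$ in these cubes for every open level $k\leqslant l$. The answer to the query is
\begin{equation}\label{ideal}
\Big[-\nabla\Big(Q_J+\sum_{k\text{ open}}u_{k,J}\Big)(p)\Big]_+ .
\end{equation}

We record three properties of this process.

First, the root of an open level $l$ is within $9N\delta_l$ of $M_l(p)$, and $10N\delta_l\leqslant1/W_l$. So for open $k$, the floor of $Y_{k,k}(p)$ at $-4k$ is within $1/W_k$ of the root. By (N1) and \eqref{robust}, the answer \eqref{ideal} is a function of the revealed variables. Hence every choice of what to reveal depends only on what has already been revealed. Conditionally on the past, the unrevealed variables are therefore independent and have their original laws.

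Second, a successful probe in (b) is always run in the current round. If it had been run earlier, it would have created a root of level $l$ within $18N\delta_{l+1}\leqslant\delta_l$ of $M_l(p)$, and case (a) would apply.

Third, the radius in (a) grows by $3\delta_l$ in each round. By (N2), this implies:
\begin{itemize}
\item[(N3)] Suppose that case (b) occurs for level $l$. Then no cube in $\R^{d_i}$, $i\geqslant l$, is near both $p$ and an earlier query at which level $l$ was open.
\end{itemize}

\medskip
\noindent\textbf{The ideal answers are correct with probability at least $9/10$.}
Consider a round in which exactly the levels $1,\dots,l$ are closed, where $l\geqslant1$. Fix $k\leqslant l\leqslant i\leqslant J-1$, and let $v=v(Y_{k,i+1}(p))\in\R^{d_i}$. Seeds of type $(k,i)$ are revealed only in rounds in which level $k$, and hence level $l$, is open. By (N1) and (N3), the seeds of this type in the cubes containing $v$ are unrevealed.

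The point $v$ and the value $w(v)$ do not depend on seeds of type $(k,i)$. By \eqref{full}, one of the unrevealed seeds enters $\xi_k(v)$ with coefficient $1$. So, conditionally on the past and on all other variables, the argument of $\Sigma$ in \eqref{dither} is uniform modulo $1$. Thus $\hat w_k$ is constant in a neighborhood of $v$ with probability at least $1-\beta$. By a union bound, with probability at least $1-NJ^2\beta=9/10$ this holds in all rounds and for all such $k$ and $i$. Assume that this event occurs.

We claim that \eqref{ideal} then equals $[-\nabla U_J(p)]_+$. This is clear in every coordinate in which all closed terms have zero derivative. Consider a coordinate in which $u_{k,J}$ has a nonzero derivative for some $k\leqslant l$. Apply Lemma~\ref{l:surplus} for $i=J-1,\dots,l$, passing each time from a coordinate to the index of its pair. Let $g_i$ be the partial derivative of $U_i$ at $Y_{k,i}(p)$ in the resulting coordinate, and put $W=W_l$. We obtain
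\begin{equation}\label{chain}
2\,(g_{i+1}+8W^2)\geqslant g_i+8W^2\qquad(l<i<J).
\end{equation}

In the last application, $Y_{k,l}(p)\in D_j^l$ for the resulting index $j$. So $g_l\geqslant-W$ by Lemma~\ref{l:props}(iii). We check that $|t_j-w(v)|\geqslant\lambda_K$ at the point $Y_{k,l+1}(p)$. The larger price in pair $j$ is at least $-4l-1$. If the smaller price is below $-4(l+1)$, then $|t_j|\geqslant1/a$ and the inequality is clear. Otherwise flooring at $-4(l+1)$ changes neither $t_j$ nor $v$. The inequality then follows from \eqref{robust}, because the probe at the root of level $l+1$ was unsuccessful.

Hence Lemma~\ref{l:surplus} gives $2g_{l+1}\geqslant-W+W^5\lambda_K/2-8W^2$. Combining this with \eqref{chain}, we get
$$g_J\geqslant\frac{W^5\lambda_K}{4m}-8W^2\geqslant W^4-8W^2>4W .$$
By Lemma~\ref{l:props}(i), the closed terms contribute at most $\sum_{i\leqslant l}2W_i\leqslant4W$ to this derivative. So the derivative is positive both with and without them, and both answers are zero in this coordinate. This proves the claim. By induction over the rounds, on the event above the real run coincides with the ideal one.

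\medskip
\noindent\textbf{Counting the roots.}
Let $R_l$ be the number of roots of level $l$, so that $R_J=N$. Fix $l<J$ and put $d=d_l\leqslant m/2$. There are at most $R_{l+1}$ probes of level $l+1$. Call two of them \emph{adjacent} if the points $M_l$ of the queries at which they were run are within $3\delta_l$ of each other.

Consider one probe, with depth $D$. Let $D^-$ be the largest depth of an earlier adjacent probe, or zero if there is none. Put $X=(D-D^-)_+$. By (N1)--(N3), all signs with index above $D^-$ that this probe can read are still unrevealed.

By \eqref{full}, among any $d+1$ consecutive indices there is an index $i$ for which $e_i(v)$ equals its sign. The two possible values of $w_i(v)$ then differ by $8\lambda_{i+1}$. So a given pair passes the test $|t_j-w_i(v)|\leqslant2\lambda_{i+1}$ for at most one value of this sign. Hence, for each integer $h\geqslant0$, a given pair reads an index above $D^-+h(d+1)$ with conditional probability at most $2^{-h}$. Summing over $h$ and over the $d$ pairs, we obtain
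$$\E[X\mid\text{past}]\leqslant2d(d+1)\leqslant m^2 .$$

Start from a successful probe, and repeatedly pass to an earlier adjacent probe of depth $D^-$, as long as $D^->0$. The values of $X$ along this chain add up to at least $K$. The chain stays within $3N\delta_l$ of the root created by the successful probe. Distinct roots of level $l$ are more than $6N\delta_l$ apart, so their chains are disjoint. Thus $KR_l$ is at most the sum of $X$ over all probes of level $l+1$, and
$$\E R_l\leqslant\frac{m^2}K\,\E R_{l+1}.$$
It follows that $\E R_1\leqslant N(m^2/K)^{J-1}\leqslant K/10$.

Finally, run one more probe of level $1$ at the first coordinate $\hat p_1$ of the output. If $|\hat p_1-w^*|\leqslant\lambda_K$, this probe is successful by \eqref{tail}, and all $K$ signs of level $1$ have then been revealed. By the argument above, each probe of level $1$ reveals at most $2$ new signs in conditional expectation. So in the ideal run this happens with probability at most $2(\E R_1+1)/K\leqslant3/10$. By Lemma~\ref{l:props}(iv), in the real run
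$$\Pr\big(\norm{\hat p-p^*}\leqslant\lambda_K/2\big)\leqslant\frac3{10}+\frac1{10}<\frac12 .$$

\medskip
\noindent\textbf{Choice of $K$.}
Put $\varphi=W_JU_J/(1-2\eta)$. Its shortages are a fixed multiple of $[-\nabla U_J]_+$. Since $(1+2\eta)/(1-2\eta)\leqslant\rho$, Lemma~\ref{l:props} shows that $\varphi\in\F_m(\kappa,\rho)$ whenever $\kappa\geqslant\rho W_J^2$. For such $\kappa$ we also have $\norm{p^*}\leqslant\sqrt m=R$ and $R/\kappa\leqslant\lambda_K/2$. So $N$ rounds do not suffice for accuracy $1/\kappa$.

We have $\log W_1=O(mK)$, with a constant depending only on $\rho$. Also $\log W_J=C_2^{J-1}\log W_1=m^{\log C_2}\log W_1$. Hence $\log(\rho W_J^2)\leqslant(2m)^{C_3}K$ for some $C_3$ depending only on $\rho$. Take $K=\lfloor\log\kappa/(2m)^{C_3}\rfloor$. If $C_\rho$ is large enough, the hypothesis on $\kappa$ gives $K\geqslant20m^2$, and
$$N_0>N\geqslant\Big(\frac K{20m^2}\Big)^J\geqslant\Big(\frac{\log\kappa}{(2m)^{C_\rho}}\Big)^J .$$
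This proves Theorem~\ref{t:lower}. \qed

\end{document}
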